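# A short proof of superlinear convergence for the revised DFP algorithm under a modified Wolfe condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pu and Tian stated that the DFP algorithm with revised search direction converges one-step superlinearly on uniformly convex functions with Lipschitz Hessian, under either of two modified Wolfe line searches, their conditions 2 and 3, with the unit step tried first. We give a short proof under condition 2 with no additional hypothesis. It rests on one scalar quantity that bounds the gradient norm and eventually decreases geometrically. The proof also covers condition 3 and the strong Wolfe search if one further inequality holds.

That inequality cannot be dropped: the theorem is false under condition 3 as published. We construct a run in three variables, with admissible revision matrices that vary with the iteration, whose gradient norms are of exact order $k^{-1/2}$.

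*MSC:* 90C30; 90C53

*Keywords:* DFP algorithm; Line search; Superlinear convergence; Potential function

## 1. Introduction

Variable metric algorithms replace the Hessian in Newton's method by a matrix built from gradient differences. The oldest is the DFP algorithm. With exact line search, Powell [5] proved that it converges superlinearly on uniformly convex functions.

Inexact line search is harder. The theorem of Byrd, Nocedal and Yuan [2] covers the restricted Broyden class except for DFP. Yuan [10] obtained convergence of DFP under extra assumptions on the iterates, and Pu [6] under modified Wolfe conditions. Recently Liu et al. [4] showed that DFP with strong Wolfe searches can fail on a uniformly convex function with Hölder continuous Hessian. They also showed that it converges in two variables if the Hessian is Lipschitz.

Pu and Tian [8] keep the DFP update but revise the search direction; see also [7]. Their main result, [8, Theorem 5.1], is the superlinear convergence of this revised DFP (RDFP) algorithm. Our purpose is to give a simpler proof of it.

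Let $g$ and $G$ be the gradient and Hessian of $f:\mathbb R^n\to\mathbb R$, and write $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. From a point $x_1$ and a positive definite matrix $H_1$, the RDFP algorithm computes

$$p_k=H_kg_k,\qquad d_k=-p_k-\|Q_kp_k\|R_kg_k,\qquad s_k=\alpha_kd_k,\qquad x_{k+1}=x_k+s_k, \tag{1}$$

$$H_{k+1}=H_k-\frac{H_ky_ky_k^TH_k}{y_k^TH_ky_k}+\frac{s_ks_k^T}{s_k^Ty_k}. \tag{2}$$

Here $Q_k$ and $R_k$ are arbitrary symmetric matrices with eigenvalues in a fixed interval $[q,r]$, $q>0$. The step factor $\alpha_k>0$ satisfies

$$f(x_k)-f(x_{k+1})\ge\zeta_k(-g_k^Ts_k),\qquad |g_{k+1}^Ts_k|\le\theta_k(-g_k^Ts_k). \tag{3}$$

For constants $0<\zeta_0\le\theta_0<1/2$, the line search conditions of [8] are as follows.

*Condition 1:* $(\zeta_k,\theta_k)=(\zeta_0,\theta_0)$.

*Condition 2:* $(\zeta_k,\theta_k)=\min\{1,\alpha_k^{-1}\}(\zeta_0,\theta_0)$, and $s_k^Tg(x_k+\lambda s_k)<0$ for $0<\lambda\le1$.

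*Condition 3:* $(\zeta_k,\theta_k)=\min\{1,\|g_k\|^{-1}\}(\zeta_0,\theta_0)$.

As in the proof of [8, Theorem 5.1], the value $\alpha_k=1$ is tried first and is accepted whenever it satisfies (3). We use the last clause of condition 2 only when $\alpha_k>1$. We assume $g_k\ne0$ for all $k$, since otherwise the algorithm stops. By induction, each $H_k$ is positive definite and

$$s_k^Ty_k\ge(1-\theta_0)(-g_k^Ts_k)>0. \tag{4}$$

The property of the line search that governs the rate is

$$\limsup_{k\to\infty}\alpha_k|\tau_k|<1,\qquad\text{where}\quad\tau_k=\frac{g_{k+1}^Ts_k}{s_k^Ty_k}. \tag{5}$$

**Condition 2 implies (5)**, because (3) and (4) then give $\alpha_k|\tau_k|\le\theta_0/(1-\theta_0)<1$.

Theorem 5.1 of [8] is stated under condition 2 or 3. The linear convergence on which it depends is argued there under condition 2, and the other case is said to be similar. We prove the theorem whenever (5) holds, and hence in full under condition 2. Under condition 3 alone it cannot be proved, because it is false.

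Several ingredients are borrowed. The idea of following $\|H_kg_k\|$ together with the trace and determinant goes back to Powell [5] and is used in [8]. The function $\psi$ below, its recurrence, and its use with summable errors are due to Byrd and Nocedal [1], who treated BFGS. We exchange the roles of $s_k$ and $y_k$; related potentials appear in the local analysis of Rodomanov and Nesterov [9]. The argument for accepting the unit step is that of Dennis and Moré [3]. The simplification offered here is the projection estimate in Lemma 3.2 and its combination with $\psi$ into one contracting quantity.

Section 2 treats global convergence. Section 3 contains two lemmas, from which Sections 4 and 5 derive the linear and superlinear rates. Section 6 gives the counterexample, which the proof does not use. Section 7 compares the proof with that of [8].

Norms are Euclidean or spectral. When $k$ is understood we omit it and write the subscript $+$ for $k+1$.

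## 2. Global convergence without convexity

The assumptions of this section are:

1. The gradient $g$ is Lipschitz continuous with constant $L$.
2. The level set $\{x:f(x)\le f(x_1)\}$ is bounded.

The following argument is that of [8, Theorem 2.1], with the case of condition 2 supplied.

**Theorem 2.1.** *Under condition 1, 2 or 3, the RDFP algorithm gives $g_k\to0$.*

**Proof.** Let $\Gamma\ge1$ bound $\|g\|$ on the level set, and put $\mu=-g^Ts/\|s\|$. By (1), $-g^Td\ge q^2\|p\|\|g\|^2$ and $\|d\|\le(1+r^2\Gamma)\|p\|$. Hence $\mu\ge q^2\|g\|^2/(1+r^2\Gamma)$, and it suffices to show that $\mu_k\to0$.

By (4), $L\|s\|^2\ge s^Ty\ge\mu\|s\|/2$, so $\|s\|\ge\ell:=\mu/(2L)$. If $\zeta_k\ge\zeta_0/\Gamma$, then (3) gives $f(x)-f(x_+)\ge\zeta_0\mu^2/(2L\Gamma)$. Otherwise condition 2 is in force and $\alpha>1$. Then $f$ decreases along the whole step, and

$$f(x)-f(x_+)\ge f(x)-f(x+\ell s/\|s\|)\ge\mu\ell-\tfrac12L\ell^2=\frac{3\mu^2}{8L}.$$

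Since $f$ is bounded below, $\mu_k\to0$. □

## 3. Two lemmas for uniformly convex objective functions

The assumptions of Sections 3–5 are:

1. $f\in C^2$, and $mI\preceq G(x)\preceq MI$ for all $x$, where $m>0$.
2. $G$ is Lipschitz continuous.

By Theorem 2.1, $x_k$ tends to the minimizer $\bar x$. Take $G(\bar x)^{1/2}(x-\bar x)$ as the new variable, and replace $H_k$ by $G(\bar x)^{1/2}H_kG(\bar x)^{1/2}$. This preserves (2)–(5), with the same numbers $\alpha_k,\zeta_k,\theta_k$, and changes norms by bounded factors. We may therefore suppose that $\bar x=0$ and $G(0)=I$.

Put $\varepsilon_k=\|x_k\|+\|x_{k+1}\|$, so that $\varepsilon_k\to0$. Then

$$y=s+O(\varepsilon\|s\|),\qquad d=-p+o(\|p\|),\qquad y/\alpha=-p+o(\|p\|). \tag{6}$$

The first relation follows from assumption 2. The second follows from (1) and $g_k\to0$ in the original variables, and survives the change of variables. The third follows from the first two. The formula for $d_k$ is not needed again in the proof.

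For a positive definite matrix $H$ with eigenvalues $\lambda_i$, let

$$\psi(H)=\operatorname{tr}H-\ln\det H=\sum_i(\lambda_i-\ln\lambda_i).$$

Every term is positive, so

$$\psi(H)>0,\qquad\|H^{-1}\|\le e^{\psi(H)}. \tag{7}$$

Let $t\ge0$ be the tangent of the angle between $y$ and $Hy$, and define $u>0$, by

$$1+t^2=\frac{\|y\|^2\|Hy\|^2}{(y^THy)^2},\qquad u=\frac{\|Hy\|^2}{y^THy}.$$

**Lemma 3.1.** *We have*

$$\psi(H_+)=\psi(H)-\ln(1+t^2)-(u-1-\ln u)+O(\varepsilon), \tag{8}$$

*and both subtracted terms are nonnegative.*

**Proof.** Take the trace in (2), and apply $\det(I+UV^T)=\det(I+V^TU)$ to $H^{-1}H_+$. This gives the standard formulas

$$\operatorname{tr}H_+=\operatorname{tr}H-u+\frac{\|s\|^2}{s^Ty},\qquad \frac{\det H_+}{\det H}=\frac{s^Ty}{y^THy}=\frac{s^Ty}{\|y\|^2}\cdot\frac{1+t^2}{u}. \tag{9}$$

By (6), both $\|s\|^2/s^Ty$ and $s^Ty/\|y\|^2$ equal $1+O(\varepsilon)$, which proves (8). Finally, $\ln u\le u-1$. □

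**Lemma 3.2.** *If (5) holds, there is $\rho\in(0,1)$ such that $\|p_+\|\le(\rho+2t)\|p\|$ for all large $k$.*

**Proof.** Let $T=I-Hyy^T/(y^THy)$. Then $H_+=TH+ss^T/(s^Ty)$ and $THy=0$. Multiplying $H_+$ by $g_+=g+y$ gives

$$p_+=Tp+\tau s.$$

The definition of $t$ gives $\|T\|\le1+\sqrt{1+t^2}\le2+t$ and

$$\|Ty\|^2=\|y\|^2-2\|y\|^2+(1+t^2)\|y\|^2=t^2\|y\|^2.$$

Hence, by (6), for large $k$,

$$\|Tp\|\le t\|y/\alpha\|+(2+t)\|p+y/\alpha\|\le(2t+o(1))\|p\|.$$

Also $\|\tau s\|=\alpha|\tau|(1+o(1))\|p\|$. So any $\rho$ strictly between $\limsup\alpha_k|\tau_k|$ and $1$ will do. □

## 4. The linear rate of the RDFP algorithm

The lemmas say that a small angle shortens $p$, while a large angle lowers $\psi$. One product accounts for both effects.

**Theorem 4.1.** *If (5) holds, then $\|g_k\|=O(c^k)$ for some $c\in(0,1)$.*

**Proof.** Choose $\delta\in(\rho,1)$ and put $K=1/(\delta(\delta-\rho))>1$. Since $2t\le(\delta-\rho)+t^2/(\delta-\rho)$, Bernoulli's inequality gives

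$$\rho+2t\le\delta(1+Kt^2)\le\delta(1+t^2)^K.$$

Define

$$\Phi_k=\|H_kg_k\|\,e^{K\psi(H_k)}.$$

By Lemmas 3.1 and 3.2, for large $k$,

$$\frac{\Phi_{k+1}}{\Phi_k}\le\frac{\rho+2t_k}{(1+t_k^2)^K}\,e^{O(\varepsilon_k)}\le\delta+o(1).$$

Thus $\Phi_k=O(c^k)$ for any $c\in(\delta,1)$. By (7), $\|g_k\|\le\|H_k^{-1}\|\|H_kg_k\|\le\Phi_k$. □

## 5. The one-step superlinear rate

**Theorem 5.1.** *Let $f$ satisfy the assumptions of Section 3. Suppose that the RDFP algorithm uses condition 2, or that it uses condition 1 or 3 and (5) holds. Then $\alpha_k=1$ for all large $k$, and*

$$\lim_{k\to\infty}\frac{\|g_{k+1}\|}{\|g_k\|}=0.$$

**Proof.** In every case (5) holds. Since $m\|x\|\le\|g\|\le M\|x\|$, Theorem 4.1 gives $\sum\varepsilon_k<\infty$. Summing (8) and using $\psi>0$, we find that $\psi(H_k)$ is bounded and that both subtracted terms are summable. Hence $H_k^{-1}$ is bounded by (7), $t_k\to0$ and $u_k\to1$. Therefore

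$$\frac{\|Hy-y\|^2}{\|y\|^2}=\frac{(u-1)^2+t^2}{1+t^2}\to0.$$

Because $H^{-1}$ is bounded, this gives $(H^{-1}-I)y=o(\|y\|)$. By (6) and the same bound, $g-p=(H^{-1}-I)p=o(\|p\|)$. Together with $d=-p+o(\|p\|)$ and $g=x+o(\|x\|)$, this yields

$$x+d=o(\|x\|). \tag{10}$$

Taylor expansion at $0$ now shows that

$$-g^Td=(1+o(1))\|x\|^2,\qquad f(x)-f(x+d)=(\tfrac12+o(1))\|x\|^2,\qquad g(x+d)^Td=o(\|x\|^2).$$

For the unit step and large $k$, all three conditions have $\zeta_k=\zeta_0<1/2$ and $\theta_k=\theta_0>0$. So the unit step satisfies (3) and is accepted. Then (10) reads $\|x_{k+1}\|=o(\|x_k\|)$, which proves the theorem. □

The same proof gives [8, Theorem 5.2].

**Theorem 5.2.** *Let $f$ satisfy the assumptions of Section 3. If the iterates of the ordinary DFP algorithm ($d_k=-H_kg_k$) under condition 2 converge, then their limit is the minimizer and $\|g_{k+1}\|/\|g_k\|\to0$.*

**Proof.** Normalize at the limit point as in Section 3. Then (5) and (6) hold. The two lemmas and Theorem 4.1 did not otherwise use that the limit is stationary, so $g_k\to0$. The proof of Theorem 5.1 now applies. □

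## 6. A counterexample under conditions 1 and 3

**Theorem 6.1.** *Let $0<\zeta_0\le\theta_0<1/2$. There are a function on $\mathbb R^3$ satisfying the assumptions of Section 3, bounds $0<q\le r$, and a run of the RDFP algorithm with $Q_k=I$ and suitable $R_k$, such that:*

1. *every step satisfies conditions 1 and 3, and the unit step always violates (3);*
2. *$\sqrt k\,\|g_k\|$ has a positive limit, so that $\|g_{k+1}\|/\|g_k\|\to1$;*
3. *$\alpha_k|\tau_k|\to1$.*

Like the planar example of Liu et al. [4], the construction uses a prescribed spiral along which $H_k$ approaches rank one. Here the spiral lies on a cone and the Hessian is Lipschitz.

**Proof.** Put $\beta=\theta_0$.

*Step 1: the function.* Let $\gamma(\sigma)$ be a smooth simple closed curve on the unit sphere, parametrized periodically by arc length. With $\nu=\gamma\times\gamma'$ and geodesic curvature $\kappa$,

$$\gamma''=\kappa\nu-\gamma,\qquad\nu'=-\kappa\gamma'.$$

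A bar denotes the mean over a period. Take a small oval that is not a circle, so that $\kappa$ is not constant. By the Gauss–Bonnet formula, $|\bar\kappa|=(2\pi-\text{area})/\text{length}$, so we can arrange that $\beta\bar\kappa^2>7$.

Choose a periodic function $\phi$ with $\phi'=-\Lambda(\kappa-\bar\kappa)$, where the constant $\Lambda$ is fixed by

$$\overline{-\kappa^2/2-\kappa\phi'}=9/2. \tag{11}$$

This is possible because $\kappa$ has positive variance.

Using a tubular neighbourhood of the curve, choose a smooth function on the sphere that vanishes on $\gamma$ and has gradient $\phi\nu$ there. Extend it to a function $P$ on $\mathbb R^3$, positively homogeneous of degree three. Its third derivatives are bounded off the origin, so $P$ is $C^2$ with Lipschitz Hessian. Let $\chi$ be smooth, compactly supported and equal to $1$ near $0$, and put

$$f(x)=\tfrac12\|x\|^2+\chi(x/\eta)P(x).$$

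The Hessian of $f$ is Lipschitz and equals $I+O(\eta)$ uniformly. Fix $\eta>0$ so small that the assumptions of Section 3 hold. For small $h>0$,

$$f(h\gamma)=h^2/2,\qquad g(h\gamma)=h\gamma+h^2\phi\nu. \tag{12}$$

*Step 2: the points.* Define

$$h_k=((1+2\beta)k)^{-1/2},\qquad\sigma_k=\sum_{j<k}h_j,\qquad x_k=h_k\gamma(\sigma_k).$$

Let $s_k=x_{k+1}-x_k$ and $e_k=s_k/\|s_k\|$. From now on $k$ is large, $h=h_k$, and functions of $\sigma$ are evaluated at $\sigma_k$. No implied constant depends on the index $k_0$ chosen below.

Since $h_{k\pm1}=h(1\mp(\beta+\frac12)h^2+O(h^4))$, Taylor's formula gives

$$x_{k\pm1}=h\gamma\pm h^2\gamma'+\tfrac12h^3(\kappa\nu-\gamma)\mp(\beta+\tfrac12)h^3\gamma+O(h^4).$$

Thus $\|s_k\|$ and $\|s_{k-1}\|$ equal $h^2+O(h^4)$, and

$$\begin{aligned}
e_k&=\gamma'-(1+\beta)h\gamma+\tfrac12h\kappa\nu+O(h^2),\\
e_{k-1}&=\gamma'-\beta h\gamma-\tfrac12h\kappa\nu+O(h^2).
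\end{aligned} \tag{13}$$

By (12), $y_k=s_k+h^3(\phi'\nu-\phi\kappa\gamma')+O(h^4)$. Therefore

$$s_k^Ty_k=h^4+O(h^5),\qquad\frac{y_k}{e_k^Ty_k}=e_k+h\phi'\nu+O(h^2). \tag{14}$$

Up to errors $O(h^5)$, we also obtain

$$-g_k^Ts_k=(1+\beta)h^4,\qquad-g_{k+1}^Ts_k=\beta h^4,\qquad f(x_k)-f(x_{k+1})=(\beta+\tfrac12)h^4. \tag{15}$$

Now $\beta/(1+\beta)<\theta_0$, $(\beta+\frac12)/(1+\beta)>\frac12>\zeta_0$ and $\|g_k\|<1$. So these steps satisfy conditions 1 and 3, and $\tau_k=-\beta+O(h)$. It remains to show that the algorithm can generate them.

*Step 3: an expanding product.* Let $\Pi_k=I-y_ks_k^T/(s_k^Ty_k)$, a projection onto the plane $s_k^\perp$, and let $W_k=\Pi_{k-1}\cdots\Pi_{k_0}$. We claim that there is $c_0>0$ such that, for all large $k_0$,

$$\|W_kw\|\ge c_0\frac{k}{k_0}\|w\|\qquad(k>k_0,\ w\perp s_{k_0-1}). \tag{16}$$

Let $b_k$ be the unit vector along $x_k\times x_{k+1}$, and let $a_k=e_k\times b_k$. These vectors form an orthonormal basis of $s_k^\perp$. For $j=k-1,k$ we have $x_j\times x_{j+1}=x_k\times s_j$, and so

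$$b_j=\frac{\gamma\times e_j}{\|\gamma\times e_j\|},\qquad a_j=\frac{\gamma-(\gamma^Te_j)e_j}{\|\gamma\times e_j\|},\qquad\|\gamma\times e_j\|=1+O(h^2).$$

By (13), $a_j=\gamma+O(h)$ and $b_j=\nu+O(h)$. Moreover, up to errors $O(h^2)$,

$$e_k-e_{k-1}=h(\kappa\nu-\gamma),\qquad a_k-a_{k-1}=h\gamma',\qquad b_k-b_{k-1}=-h\kappa\gamma'.$$

Since $b_j$ is orthogonal to $\gamma$ and $e_j$, it follows that, up to errors $O(h^3)$,

$$\begin{aligned}
a_k^Ta_{k-1}&=1-\tfrac12\|a_k-a_{k-1}\|^2=1-\tfrac12h^2,\\
b_k^Tb_{k-1}&=1-\tfrac12\|b_k-b_{k-1}\|^2=1-\tfrac12\kappa^2h^2,\\
a_k^Tb_{k-1}&=-(\gamma^Te_k)(e_k-e_{k-1})^Tb_{k-1}=(1+\beta)\kappa h^2,\\
b_k^Ta_{k-1}&=(\gamma^Te_{k-1})(e_k-e_{k-1})^Tb_k=-\beta\kappa h^2.
\end{aligned}$$

For $v=v_1a_{k-1}+v_2b_{k-1}$, we have $e_k^Tv=h(\kappa v_2-v_1)+O(h^2\|v\|)$. By (14),

$$\Pi_kv=v-(e_k^Tv)\bigl(e_k+h\phi'b_k+O(h^2)\bigr).$$

In these bases, the matrix of $\Pi_k:s_{k-1}^\perp\to s_k^\perp$ is therefore $I+h^2A(\sigma_k)+O(h^3)$, where

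$$A=\begin{pmatrix}-\frac12&(1+\beta)\kappa\\ \phi'-\beta\kappa&-\frac12\kappa^2-\kappa\phi'\end{pmatrix}.$$

By (11), $\bar A$ has trace $4$ and determinant $\beta(1+\beta)\bar\kappa^2-9/4>4$. Its eigenvalues are thus nonreal, with real part $2$. Its real canonical form provides a fixed norm $|\cdot|$ on $\mathbb R^2$ in which

$$|(I+h^2\bar A)z|\ge(1+2h^2)|z|.$$

We pass from $A$ to $\bar A$ by the classical averaging substitution. Take a periodic matrix function $S$ with $S'=A-\bar A$. Let $\xi_k$ be the coordinate vector of $W_kw$, with $W_{k_0}=I$, and put $z_k=(I-h_kS(\sigma_k))\xi_k$. Since

$$h_{k+1}S(\sigma_{k+1})=hS+h^2(A-\bar A)+O(h^3),$$

we get $z_{k+1}=(I+h^2\bar A+O(h^3))z_k$. Now $1/k=(1+2\beta)h^2$ and $1+2\beta<2$. Hence $|z_{k+1}|\ge(1+1/k)|z_k|$ for large $k$. Multiplying these inequalities proves (16), because $|z_k|$ and $\|W_kw\|$ are uniformly comparable.

*Step 4: the matrices $H_k$.* Set $H_{k_0}=k_0^{-2}I$ and define the later $H_k$ by (2), using the prescribed $s_k,y_k$. They are positive definite because $s_k^Ty_k>0$. The first two terms of (2) together annihilate $y_k$, and $s_k^T\Pi_k=0$. Therefore

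$$\Pi_k^TH_{k+1}\Pi_k=H_{k+1}-\frac{s_ks_k^T}{s_k^Ty_k}\preceq H_k. \tag{17}$$

Iteration gives $W_k^TH_kW_k\preceq k_0^{-2}I$. By (16), $W_k$ maps $s_{k_0-1}^\perp$ onto $s_{k-1}^\perp$, and

$$v^TH_kv\le(c_0k)^{-2}\|v\|^2\qquad(k>k_0,\ v\perp s_{k-1}).$$

The projections are bounded by (14), so $\Pi_{k-1}^TH_k\Pi_{k-1}=O(h^4)$. The equality in (17) now gives $p_k=\tau_{k-1}s_{k-1}+O(h^5)$. Consequently, for $k>k_0$,

$$\|p_k\|=\beta h^2+O(h^3),\qquad-p_k/\|p_k\|=e_{k-1}+O(h^3). \tag{18}$$

*Step 5: the matrices $R_k$.* Put $v_k=-p_k/\|p_k\|-e_k$. By (13) and (18), $v_k=h(\gamma-\kappa\nu)+O(h^2)$, so $v_k^Tg_k=h^2+O(h^3)>0$. Define

$$R_k=I-\frac{g_kg_k^T}{\|g_k\|^2}+\frac{v_kv_k^T}{v_k^Tg_k}.$$

This is the update (2) of $I$ with the pair $(s,y)=(v_k,g_k)$. So $R_k$ is positive definite and $R_kg_k=v_k$. By (9), its trace is $3+\kappa^2+O(h)$ and its determinant is $1+O(h)$. Its eigenvalues therefore lie in a fixed interval $[q,r]$ with $0<q\le1\le r$.

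With $Q_k=I$, formula (1) gives $d_k=\|p_k\|e_k$. Thus $s_k=\alpha_kd_k$ with $\alpha_k\to1/\beta$, and $\alpha_k|\tau_k|\to1$. Since $G=I+O(h)$ between $x_k$ and $x_k+d_k$, (15) and (18) give

$$\frac{g(x_k+d_k)^Td_k}{g_k^Td_k}\to\frac1{1+\beta}>\theta_0.$$

So the unit step is rejected.

Fix $k_0$ large, start the algorithm from $x_{k_0+1}$ and $H_{k_0+1}$, and renumber. The run follows the prescribed points. Their gradient norms are asymptotic to $h_k$ by (12), which completes the proof. □

## 7. Discussion

The proof in [8] estimates the traces of $H_k$ and $H_k^{-1}$ separately, first for the linear rate and again for the superlinear rate. It also needs a long expansion of $\|H_ky_k\|^2$, two lemmas on weighted sums, and a comparison of arithmetic and geometric means. Here Lemma 3.2 replaces the expansion, (7) replaces every estimate of the update of $H_k^{-1}$, and the single recurrence (8) serves for both rates.

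Inequality (74) of [8] uses $\theta_k\le\theta_0/\alpha_k$, which condition 3 does not provide. Theorem 6.1 shows that this gap cannot be closed, and that the strict inequality in (5) cannot be relaxed to a weak one. It also rules out the $n$-step quadratic rate $\|x_{k+n}-\bar x\|=O(\|x_k-\bar x\|^2)$ under condition 3. Convergence of that kind is announced without proof in [8, Theorem 5.3].

The counterexample concerns condition 3 as printed in [8, (15)], and it uses the freedom allowed there in choosing $R_k$. It does not decide what happens under conditions 1 and 3 for a special choice such as $Q_k=R_k=I$, or for the ordinary DFP algorithm.
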